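# Power of Few Bonus Tiers in Pricing for Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a budget-limited requester who posts one contract for all workers, made of a base payment and at most $k$ bonus tiers. Shin, Choi, Yi and Ok showed that an unrestricted bonus can stand in for personalized pricing, while a base payment alone cannot. We determine what lies between, for additive utility and independent workers. In large markets, we find the exact worst-case fraction of the personalized optimum that $k$ tiers obtain with $\gamma$ times the budget, for every $k$, every $\gamma\ge1$ and every compact set of possible qualities. For qualities in $[1,H]$ with $H>1$, this fraction stops growing at a finite $k$: $\lceil\ln H\rceil$ tiers guarantee $\gamma/(\gamma+1)$, fewer do not, and no fixed number guarantees more. Both negative statements hold even for i.i.d. workers and against the best common pricing. In arbitrary markets with $n$ workers, reaching a fixed fraction $\delta\in(0,1)$ with a fixed number $k\ge1$ of tiers takes a worst-case budget factor of $\Theta(n^{1/\lceil k/\delta\rceil})$. Our lower bounds use priors with atoms.

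## 1 Introduction

A requester on a crowdsourcing platform usually publishes a payment rule and lets workers decide whether to take the task. Shin, Choi, Yi and Ok [1] compare *personalized pricing*, where each worker has her own rule, with *common pricing*, where all share one. Under their assumptions, a common linear bonus nearly matches the personalized optimum after the budget is enlarged by a constant factor, which depends on the priors. Without a bonus, no factor $o(n)$ suffices.

A linear bonus has a separate price for every quality. Bonuses used in the field are often much coarser, such as a single extra payment for passing a threshold [1, 9]. The complexity of the contract is one of the directions left open in [1]. We ask how many thresholds, or *tiers*, are needed for the power of bonus to appear.

For additive utility and independent workers, our contributions are as follows.

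(a) **Price of Agnosticism.** We give the exact worst-case guarantee of $k$ tiers in large markets, for every budget factor $\gamma\ge1$ and every compact set $Q$ of qualities (Theorem 1).

(b) **Saturation.** This guarantee reaches $\gamma/(\gamma+1)$ exactly when $k$ is at least an explicit number $\Lambda(Q)$, and it never goes higher (Theorem 2). When $Q=[1,H]$ with $H>1$, the same bounds are tight for i.i.d. workers against the best common pricing (Theorem 3).

(c) **Power of Bonus.** With no restriction on market size or qualities, the worst-case budget factor for fixed $k\ge1$ and a fixed utility fraction $\delta\in(0,1)$ is $\Theta(n^{1/\lceil k/\delta\rceil})$ (Theorem 4). So the positive result of [1] cannot be strengthened to any bounded number of tiers.

(d) **Quality scales.** In large markets, saturation occurs at $\lceil\ln H\rceil$ tiers for qualities in $[1,H]$, and at $\lceil1+\frac12+\dots+\frac1M\rceil$ tiers for scores $0,\dots,M$. For unrestricted qualities it occurs asymptotically at $\ln n$ tiers (Propositions 1–3).

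Section 2 sets up the model, Section 3 states the results, and Section 4 evaluates them numerically. The proofs are in the Appendix.

### 1.1 Related Work

**Pricing under a budget.** Budget feasible mechanisms were introduced by Singer [2]. A single payment rate per unit of value obtains half of the optimum in large markets, and randomized mechanisms with bids obtain $1-1/e$ [3]. Anagnostides et al. [4] show that the factor two is tight for deterministic cost-oblivious payment rules. We do not claim as new the guarantee $1/2$ of linear pricing, or its routine extension to $\gamma/(\gamma+1)$. Our subject is the number of tiers needed to reach it and the exact loss with fewer. We pass from expected to realized spending in the manner of Balkanski and Hartline [5] and of [1].

**Coarse mechanisms.** Menu size is a standard measure of auction complexity [6]. Immorlica, Stoddard and Syrgkanis [7] obtain a constant approximation with logarithmically many badge thresholds. Jin and Li [8] study a seller restricted to $L$ prices, and find a relative loss of order $1/L$. In our model, rounding a linear bonus to powers of $1+\varepsilon$ suggests a similar picture, with about $\varepsilon^{-1}\ln H$ tiers for a loss of order $\varepsilon$. We show that the worst-case guarantee suffers no loss at all once there are $\lceil\ln H\rceil$ tiers. We know of no earlier tight worst-case bound in this model for a given number $k\ge1$ of tiers.

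**Techniques.** Sums of the form $\sum_j(1-q_{j-1}/q_j)$, which define $\Lambda(Q)$, govern competitive ratios in revenue management [10, 11]. Our thresholds are drawn by Madow's systematic sampling [12]. On an interval at saturation they form a randomly shifted geometric grid, a familiar device (see, e.g., [13]). Our hard markets extend the spammer–hammer example of [1] to many quality levels.

## 2 Model and Problem Formulation

### 2.1 System Model

We use the model of [1] with additive utility. There are $n$ workers and a budget $B>0$. Worker $i$ has a private profile $(s_i,c_i)\in\mathbb R_{\ge0}^2$, her quality and her cost. Profiles are independent, their priors are known, and $\mathbb E s_i<\infty$.

**Personalized and common pricing.** A pricing offers worker $i$ a nondecreasing function $p_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. It is *common* if all $p_i$ are equal. A *$k$-tier pricing* is a common pricing of the form
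$$p(s)=b_0+\sum_{j=1}^k b_j\,\mathbf 1[s\ge t_j],\qquad b_0,\dots,b_k\ge0 .$$
Thus $k=0$ means no bonus, and $k=1$ means a base payment with one threshold bonus.

**Worker behavior.** Worker $i$ is *willing* if $p_i(s_i)\ge c_i$. Workers arrive in a fixed order. An arriving worker is discarded if the remaining budget is below the largest reward she could earn under her prior. Otherwise she is hired if she is willing, and is paid $p_i(s_i)$. We write $U(B;p)$ for the expected total quality hired.

A *market* consists of the priors, the budget and the order. In our positive results the pricing does not depend on the order. In our negative results it may.

### 2.2 Problem Formulation

Let $\mathrm{OPP}(B)=\sup_pU(B;p)$, taken over personalized pricings. As in [1], a common pricing $p$ is *$(\delta,\gamma)$-approximate*, for $\delta\le1\le\gamma$, if
$$U(\gamma B;p)\ge\delta\cdot\mathrm{OPP}(B).$$
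We seek the pairs $(\delta,\gamma)$ that $k$ tiers can always achieve.

Our positive results hold against a stronger benchmark. Call random variables $z_i\in[0,1]$ *feasible* if $z_i=0$ whenever $c_i>B$, and $\sum_i\mathbb E[c_iz_i]\le B$. Let
$$\mathrm{OPT}=\sup_{z\text{ feasible}}\sum_i\mathbb E[s_iz_i].$$
The hiring indicators of any pricing are feasible, so $\mathrm{OPT}\ge\mathrm{OPP}(B)$.

**Market size.** Let $\bar c\in(0,B]$ be either $B$ or an almost sure upper bound on all costs. A sequence of markets is *large* if $\bar c/B\to0$. It is *standard* if $n\to\infty$, $B=\Theta(n)$, and all profiles come from one finite set with positive costs. Standard sequences are large. They also meet the two assumptions of [1], that $B=\Theta(n)$ and that $s_i/c_i$ is bounded.

## 3 Main Results

**Quality scale.** A *scale* is a compact set $Q\subset\mathbb R_{\ge0}$ with a positive element. A *chain* of length $m\ge1$ is a sequence $q_0\le q_1\le\dots\le q_m$ in $Q$ with $q_1>0$. Its *links* are the pairs $(q_{j-1},q_j)$, and its *ratio* is
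$$r=\frac1m\sum_{j=1}^m\frac{q_{j-1}}{q_j}.$$

**Definition 1.** Let $K\subset\mathbb R^2$ be the closed convex hull of $(1,0)$ and the points $(k/m,r)$ of all chains in $Q$. Define
$$\Delta_k(Q,\gamma)=\min_{(u,y)\in K}\max\{u,\gamma y\},\qquad
\Lambda(Q)=\sup_{\text{chains}}\ \sum_{j=1}^m\Big(1-\frac{q_{j-1}}{q_j}\Big).$$

Neither quantity changes when $Q$ is multiplied by a positive constant.

### 3.1 Price of Agnosticism and Power of Bonus

**Theorem 1 (Price of Agnosticism).** *Fix $k\ge0$, $\gamma\ge1$ and a scale $Q$, and let $\Delta=\Delta_k(Q,\gamma)$.*

*(i) Every market with qualities in $Q$ has a $k$-tier pricing $p$ with*
$$U(\gamma B;p)\ge\Big(1-3\big(\bar c/(\gamma B)\big)^{1/3}\Big)\,\Delta\cdot\mathrm{OPT}.$$

*(ii) For every $\delta\in(\Delta,1]$ there is a standard sequence of markets, with deterministic profiles and qualities in $Q$, in which no $k$-tier pricing is $(\delta,\gamma)$-approximate once $n$ is large.*

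Each link of a chain describes two groups with the same cost: hammers of quality $q_j$ and spammers of quality $q_{j-1}$. The requester can separate them only by placing a threshold inside the link. If she keeps all spammers out, she reaches a share $k/m$ of the hammers' value. If she lets some in, they use up the budget and she gets a share $\gamma r$. Part (i) says that mixtures of such chains, together with nearly free workers, are the only obstruction.

**Theorem 2 (Saturation).** *We have $\Delta_k(Q,\gamma)\le\gamma/(\gamma+1)$, with equality if and only if $k\ge\Lambda(Q)$.*

In particular, the number of useful tiers does not depend on the budget.

One might attribute the loss in Theorem 1 to the benchmark's knowledge of individual workers. On an interval, the limit on tiers alone can cause all of it.

**Theorem 3 (Homogeneous workers).** *Fix $k\ge0$, $\gamma\ge1$, $H>1$ and $\delta\in(\Delta_k([1,H],\gamma),1]$. There is a standard sequence of markets with i.i.d. workers and qualities in $[1,H]$, and a common pricing $p^\star$, such that for large $n$ every $k$-tier pricing $p$ has*
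$$U(\gamma B;p)<\delta\,U(B;p^\star).$$

Approximating the best common pricing in large markets therefore has a sharp transition. Every fraction below $\gamma/(\gamma+1)$ needs at most $\lceil\ln H\rceil$ tiers. Every fraction above it needs unboundedly many. This holds for $H$ arbitrarily close to $1$, although at $H=1$ a bonus is of no use [1, Proposition 3].

We next remove all assumptions on the market. Let $\Gamma_k(\delta,n)$ be the infimum of those $\gamma\ge1$ for which every market with $n$ workers has a $(\delta,\gamma)$-approximate $k$-tier pricing.

**Theorem 4 (Power of Bonus).** *For fixed $k\ge1$ and $\delta\in(0,1)$,*
$$\Gamma_k(\delta,n)=\Theta\big(n^{1/\lceil k/\delta\rceil}\big).$$
*The lower bound holds in markets with $B=n$ and bounded $s_i/c_i$, in which a linear pricing is $(1-o(1),1)$-approximate.*

For $\delta\ge k/(k+1)$ the exponent is $1/(k+1)$. So the factor $n$ needed without a bonus [1, Theorem 3] becomes $\sqrt n$ with one tier, $n^{1/3}$ with two, and so on.

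### 3.2 Quality Scale and the Number of Tiers

**Continuous scale.** Let $W$ be the Lambert function, defined by $W(t)e^{W(t)}=t$. For $x>0$ define the continuous function
$$D(x,\gamma)=\begin{cases}
\dfrac{\gamma}{\gamma+1}&\text{if }x\ge1,\\[2mm]
\dfrac{\gamma}{\gamma+xe^{1/x-1}}&\text{if }x<1\text{ and }\gamma\ge(1-x)e^{1/x-1},\\[2mm]
x\,W(\gamma/x)&\text{otherwise.}
\end{cases}$$

**Proposition 1.** *Let $Q=[1,H]$ with $H>1$. Then $\Lambda(Q)=\ln H$ and $\Delta_0(Q,\gamma)=\gamma/(\gamma+H)$. For $k\ge1$ and $D=D(k/\ln H,\gamma)$,*
$$D\le\Delta_k(Q,\gamma)\le\Big(1+\frac1{\lfloor k/D\rfloor}\Big)D.$$

For fixed $k\ge1$ and $\gamma$, this gives $\Delta_k\sim k\ln\ln H/\ln H$ as $H\to\infty$.

**Counting scale.** Often quality is the number of items that a worker gets right.

**Proposition 2.** *For $Q=\{0,1,\dots,M\}$, we have $\Lambda(Q)=1+\frac12+\dots+\frac1M$.*

**Unrestricted scale.** When qualities are arbitrary, the number of workers takes the place of $H$.

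**Proposition 3.** *Fix $x>0$ and $\gamma\ge1$, and let $k=\lfloor x\ln n\rfloor$ with $n\to\infty$. Every large sequence of markets has $(D(x,\gamma)-o(1),\gamma)$-approximate $k$-tier pricings. For every $\delta\in(D(x,\gamma),1]$, some large sequence has no $(\delta,\gamma)$-approximate $k$-tier pricing once $n$ is large.*

## 4 Numerical Evaluation

The table lists $\Delta_k([1,H],1)$ to three decimals. It is computed from the points $(1,0)$ and $(k/m,H^{-1/m})$.

| | $k=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|---|
| $H=10$ | .091 | .403 | .497 | .500 | .500 | .500 | .500 | .500 |
| $H=100$ | .010 | .280 | .399 | .473 | .497 | .500 | .500 | .500 |
| $H=1000$ | .001 | .221 | .326 | .399 | .455 | .485 | .497 | .500 |

The experiment of [1] asks workers to find 15 typos, so its scale is $\{0,\dots,15\}$ and $\Lambda\approx3.32$. In large markets on this scale, four tiers guarantee half of the optimum with no extra budget, and three do not. For a single tier, mixing the chains $(0,1,3,7,15)$ and $(0,1,4,15)$ with weights $3/4$ and $1/4$ shows that $\Delta_1<0.28$.

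## 5 Conclusion

For additive utility, logarithmically many tiers give the full large-market guarantee of a linear bonus. A bounded number of tiers can require a polynomially larger budget. Two questions remain.

**Rationing.** Our hard markets contain many workers with the same profile, and the requester cannot cap the number hired in a tier. The positive results hold for all priors, but the exact constants may improve for atomless priors or with quotas.

**Small markets.** Theorem 4 needs no assumption on market size, whereas Theorem 1 is tight only in the limit. We do not know the exact guarantee when one worker can cost a constant share of the budget.

## Appendix A Proof of Main Results

### A.1 Proof of Theorems

We use three lemmas, proved in Section A.2. For a common pricing $p$, let
$$V(p)=\sum_i\mathbb E\big[s_i\mathbf 1[p(s_i)\ge c_i]\big]$$
be the expected total quality of the willing workers.

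**Lemma 1 (Realized spending).** *Let $p\le\bar c$ be a common pricing run with budget $B'$, and let $\eta=(\bar c/B')^{1/3}$. In every order, either the expected spending is at least $(1-3\eta)B'$, or $U(B';p)\ge(1-\eta)V(p)$.*

**Lemma 2 (Random thresholds).** *Let $0<a\le\min\{1,b\}$, and suppose that every chain in $Q$ satisfies $\sum_j(a-bq_{j-1}/q_j)\le k$. There is a random set $T\subset Q$, consisting of $\min Q$ and at most $k$ other points, such that*
$$\Pr\big[T\cap[d,s]\ne\emptyset\big]\ge a-bd/s\qquad\text{for all }s\in Q\setminus\{0\}\text{ and }d\ge0.$$

**The hard markets.** A *mixture* consists of chains $h=1,\dots,g$, with lengths $m_h$ and ratios $r_h$, and weights $w_0,\dots,w_g\ge0$ that sum to one. Its point is
$$u=w_0+\sum_{h\ge1}w_h\frac{k}{m_h},\qquad y=\sum_{h\ge1}w_hr_h .$$
Such points are dense in $K$. After rescaling, we may assume that $1\in Q$ and that the positive entries of the chains lie in some interval $[1,H]$. Let $\ell$ be the total number of links.

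Given $\zeta\in(0,1)$ and a positive integer $N$, set $B=(y+2\zeta)N$ and create the following workers:

- $\lfloor w_0N\rfloor$ *volunteers* with profile $(1,\zeta)$;
- for each link $(q',q)$ of each chain $h$, $\lfloor w_hN/(m_hq)\rfloor$ *hammers* with profile $(q,q'+\zeta)$;
- for each such link, $\lceil\gamma B/(\zeta(q'+\zeta))\rceil$ *spammers* with profile $(q',q'+\zeta)$.

All spammers arrive first. Call volunteers and hammers *good*. There are at most $N$ good workers. Their total cost is at most $(y+\zeta)N$, and their total quality lies in $[N-(\ell+1)H,\,N]$. The spammers of each link have total cost at least $\gamma B/\zeta$.

Say that $p$ *rises* on a link $(q',q)$ if $p(q')<p(q)$. This must happen if the link's hammers are willing and its spammers are not. A $k$-tier pricing rises on at most $k$ links of each chain. Hence, for such a pricing,

$$\text{the volunteers and the hammers of rising links have total quality at most }uN.\tag{1}$$

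**Lemma 3 (Hard markets).** *Let $\rho$ bound the ratio of quality to cost among good workers. Then $\mathrm{OPP}(B)\ge N-(\ell+1)H$, and every $k$-tier pricing satisfies*
$$U(\gamma B;p)\le\max\{uN,\gamma B\}+\sqrt{\gamma BH\rho}.$$

**Proof of Theorem 1.** *(i)* We may assume $\Delta>0$ and $\mathrm{OPT}>0$. The set $K$ is compact and convex, so the minimax theorem gives $w\in[0,1]$ with
$$wu+(1-w)\gamma y\ge\Delta\qquad\text{for all }(u,y)\in K.$$
The point $(1,0)$ gives $w\ge\Delta$. Put $a=\Delta/w\le1$ and $b=(1-w)\gamma/w$. Every chain then satisfies $k/m+br\ge a$, that is, $m(a-br)\le k$. Constant chains have $r=1$ and arbitrary length, so $a\le b$. Let $T$ be given by Lemma 2.

Put $\theta=\Delta\cdot\mathrm{OPT}/(\gamma B)$. Let $\tau(s)$ be the largest point of $T$ not exceeding $s$, or $\min Q$ if there is none, and define
$$p_T(s)=\min\{\bar c,\ \tau(s)/\theta\}.$$
This is a $k$-tier pricing, and $\theta p_T(s)\le s$ on $Q$. A profile $(s,c)$ with $s\in Q$ and $c\le\bar c$ is willing whenever $T$ meets $[\theta c,s]$. Therefore
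$$s\cdot\Pr\nolimits_T[p_T(s)\ge c]\ge as-b\theta c,\tag{2}$$
which also holds trivially when $s=0$.

For feasible $z$, almost surely $z_i>0$ implies $c_i\le\bar c$. So (2) gives
$$\mathbb E_TV(p_T)\ge\sum_i\mathbb E\big[z_i(as_i-b\theta c_i)\big]\ge a\sum_i\mathbb E[s_iz_i]-b\theta B.$$
The supremum of the right side over $z$ is $(a-b\Delta/\gamma)\mathrm{OPT}=\Delta\cdot\mathrm{OPT}$. Fix $T$ with $V(p_T)\ge\Delta\cdot\mathrm{OPT}$, and apply Lemma 1 with $B'=\gamma B$.

In the first case of the lemma, each unit spent buys quality at least $\theta$. The utility is then at least $(1-3\eta)\theta\gamma B=(1-3\eta)\Delta\cdot\mathrm{OPT}$. In the second case it is at least $(1-\eta)\Delta\cdot\mathrm{OPT}$.

*(ii)* Choose a mixture and $\zeta$ with $\max\{u,\gamma(y+2\zeta)\}<\delta$, and let $N\to\infty$. Both $n$ and $B$ are $\Theta(N)$, so the hard markets form a standard sequence. The error terms in Lemma 3 are $O(\sqrt N)$, and the claim follows. $\square$

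**Proof of Theorem 2.** Long constant chains show that $(0,1)\in K$. So $K$ contains the segment from $(0,1)$ to $(1,0)$, and in particular its interior point $Z=(\gamma,1)/(\gamma+1)$. This gives the inequality.

If $k\ge\Lambda(Q)$, every chain has $k/m+r\ge1$. Then $u+y\ge1$ on $K$, and
$$\max\{u,\gamma y\}\ge\frac{\gamma u+\gamma y}{\gamma+1}\ge\frac\gamma{\gamma+1}.$$

If $k<\Lambda(Q)$, some point of $K$ has $u+y<1$. The triangle spanned by this point and the segment contains $(1-\varepsilon)Z$ for small $\varepsilon>0$. Hence the inequality is strict. $\square$

**Proof of Theorem 3.** We first choose a mixture whose good workers can all be paid their exact costs by one common pricing.

By the AM–GM inequality, a chain of length $m$ in $[1,H]$ has
$$r\ge H^{-1/m},\tag{3}$$
with equality for the geometric chain $q_j=H^{j/m}$. So some mixture of geometric chains has $\max\{u,\gamma y\}<\delta$.

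The piecewise linear interpolant of $t\mapsto H^{-t}$ at the nodes $1,\frac12,\frac13,\dots$ is convex. By Jensen's inequality, we may therefore move all chain weight to two consecutive lengths $m$ and $m+1$, keeping $u$ fixed and not increasing $y$.

Replace the shorter chain by $q_j=H^{(1-\varepsilon)j/m}$, where $0<\varepsilon<1/(m+1)$. Choose $\varepsilon$ and $\zeta$ small enough that the new mixture satisfies
$$\max\{u,\ \gamma(y+2\zeta)+\zeta\}<\delta.\tag{4}$$
For $1\le j\le m$ we have $\frac j{m+1}<\frac{(1-\varepsilon)j}m<\frac{j+1}{m+1}$, so the entries of the two chains alternate. List them as $1=e_{-1}=e_0<e_1<\dots<e_{2m+1}$. The links are exactly $(e_{i-2},e_i)$ for $1\le i\le2m+1$.

Set $p^\star(s)=\zeta$ for $s<e_1$. Otherwise set $p^\star(s)=e_{i-2}+\zeta$, where $i$ is the largest index with $e_i\le s$. This function is nondecreasing and pays every good worker exactly her cost. No spammer is willing, since $p^\star(s)<s+\zeta$ for $s\ge1$.

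Now take the list of the $n$ profiles in the hard market, and let each of $n$ workers draw an entry independently and uniformly. For a common pricing $p$, the total quality of the willing entries is $V(p)$. Let $C(p)$ be their total price, and let $\nu$ be the expected fraction of workers who are not discarded. Whether a worker is discarded depends only on earlier workers. Hence the utility is $\nu V(p)$ and the expected spending is $\nu C(p)$.

Let $p$ be a $k$-tier pricing with budget $\gamma B$. If no spammer is willing, (1) bounds its utility by $uN$. Otherwise $C(p)\ge\gamma B/\zeta$, and $\nu C(p)\le\gamma B$ forces $\nu\le\zeta$. A willing spammer's quality is at most her price, so $V(p)\le C(p)+N$. The utility is then at most $\gamma B+\zeta N$.

Under $p^\star$, the total price of the willing workers has mean at most $B-\zeta N$ and variance $O(N)$. By Chebyshev's inequality, it is at most $B-(H+1)$ with probability $1-O(1/N)$, and in that event nobody is discarded. Thus $\nu\to1$ and $U(B;p^\star)=(1-o(1))N$. The theorem follows from (4). $\square$

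**Proof of Theorem 4.** Let $m=\lceil k/\delta\rceil$, so that $m\ge k+1$ and $k/m\le\delta<k/(m-1)$.

*Upper bound.* Assume $\mathrm{OPT}>0$, and fix $\varepsilon\in(0,1/6]$ with $(1-\varepsilon)^2k/(m-1)\ge\delta$. Put $\theta=\varepsilon\,\mathrm{OPT}/B$. Call a profile *efficient* if $c\le B$ and $s\ge\theta c$. The other profiles contribute at most $\varepsilon\,\mathrm{OPT}$ under any feasible $z$. So the efficient workers have expected total quality at least $(1-\varepsilon)\mathrm{OPT}$.

Let $R=n^{1/m}$ and $\pi_j=BR^{j-m+1}$ for $0\le j\le m-1$. Put an efficient profile in class $0$ if $c\le\pi_0$, and in class $j\ge1$ if $\pi_{j-1}<c\le\pi_j$. Let $J$ consist of the $k$ classes among $1,\dots,m-1$ with the largest expected total quality, and define
$$p(s)=\max\big(\{\pi_0\}\cup\{\pi_j:\ j\in J,\ s\ge\theta\pi_{j-1}\}\big).$$
This is a $k$-tier pricing bounded by $B$. All profiles in class $0$ and in the classes of $J$ are willing, so $V(p)\ge(1-\varepsilon)\frac k{m-1}\mathrm{OPT}$.

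Take $\gamma=R/\varepsilon^3$ and apply Lemma 1 with $\bar c=B$ and $B'=\gamma B$, so that $\eta\le\varepsilon$. In the second case, $U(\gamma B;p)\ge\delta\,\mathrm{OPT}$. In the first, the expected spending is at least $\gamma B/2$. Since $p(s)\le\pi_0+Rs/\theta$ and $n\pi_0=RB$, we get
$$\frac{RB}{2\varepsilon^3}\le RB+\frac R\theta\,U(\gamma B;p).$$
Hence $U(\gamma B;p)\ge\big(\frac1{2\varepsilon^2}-\varepsilon\big)\mathrm{OPT}\ge\mathrm{OPT}$.

*Lower bound.* Now let $R=\lfloor(n/3)^{1/m}\rfloor\ge2$. For $j=1,\dots,m$, link $j$ is $(R^{j-1},R^j)$. It has $R^{m-j}$ hammers with profile $(R^j,R^{j-1})$ and $R^{m-j+1}$ spammers with profile $(R^{j-1},R^{j-1})$. This uses at most $3R^m\le n$ workers. The spammers arrive first, and the remaining workers have profile $(0,1)$ and arrive last.

Let $B=mR^{m-1}+1$. Hiring all hammers and one spammer of cost $1$ solves the fractional knapsack problem, so $\mathrm{OPP}(B)=mR^m+1$. The linear pricing $s/R$ obtains $mR^m$ with budget $B$.

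Suppose $\gamma\le R/(m+1)$, so that $\gamma B\le R^m$. We claim that every $k$-tier pricing $p$ obtains at most $kR^m$. The hammers of one link have total quality $R^m$. If no spammer is willing, hammers are hired only on rising links, and the claim holds.

Otherwise let $j$ be the first link with willing spammers. Their total cost is $R^m\ge\gamma B$, so after they arrive the remaining budget is below $p(R^{j-1})$. All hammers of links $i\ge j-1$ are therefore discarded. If $j=1$, no hammer is hired. If $j\ge2$, then $p$ rises on link $j-1$, because $p(R^{j-2})<R^{j-2}<R^{j-1}\le p(R^{j-1})$. It also rises on every earlier link whose hammers are willing.

In both cases hammers of at most $k-1$ links are hired. The spammers contribute at most $\gamma B\le R^m$, which proves the claim.

Since $kR^m<\delta(mR^m+1)$, we get $\Gamma_k(\delta,n)\ge R/(m+1)$. Finally, multiply all amounts of money by $n/B$. The budget becomes $n$, and every ratio $s_i/c_i$ becomes at most $RB/n\le(m+1)/3$. $\square$

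### A.2 Proof of Lemmas

**Proof of Lemma 1.** We may assume $\eta<1/3$. Let $P_i=p(s_i)\mathbf 1[p(s_i)\ge c_i]$, $P=\sum_iP_i$ and $\mu=\mathbb EP$. By independence, $\operatorname{Var}P\le\bar c\mu$. Put $A=(1-2\eta)B'$, and note that $A+\eta B'\le B'-\bar c$.

Suppose $\mu\ge A$. If someone is discarded, the spending exceeds $B'-\bar c$, and otherwise it equals $P$. So it is at least $\min\{P,A\}\ge(A/\mu)\min\{P,\mu\}$. Its expectation is at least
$$\frac A\mu\big(\mu-\sqrt{\bar c\mu}\big)\ge A-\sqrt{\bar cA}\ge(1-3\eta)B'.$$

Suppose $\mu<A$. Chebyshev's inequality gives $\Pr[P>B'-\bar c]\le\bar cB'/(\eta B')^2=\eta$. Worker $i$ is not discarded if $\sum_{j\ne i}P_j\le B'-\bar c$. This event is independent of her profile and has probability at least $1-\eta$. Summing over $i$ gives $U(B';p)\ge(1-\eta)V(p)$. $\square$

**Proof of Lemma 2.** For $q\in Q$, let $F(q)$ be the supremum of $\sum_j(a-b\alpha_j/\beta_j)$ over all finite, possibly empty, families
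$$\alpha_1<\beta_1\le\alpha_2<\beta_2\le\dots\le\alpha_m<\beta_m\le q$$
in $Q$. Then $F$ is nonnegative and nondecreasing. Replacing $\alpha_j$ by $\beta_{j-1}$ for $j\ge2$ does not decrease the sum and produces a chain, so $F\le k$. Appending one pair shows that
$$F(s)\ge F(q)+a-bq/s\qquad\text{for }q<s\text{ in }Q.\tag{5}$$

Draw $\xi$ uniformly from $(0,1]$. Let $T$ consist of $\min Q$ and the points
$$t(v)=\inf\{q\in Q:F(q)\ge v\}$$
for those $v\in\{\xi,\xi+1,\dots,\xi+k-1\}$ with $v\le F(\max Q)$. These points lie in $Q$ because $Q$ is closed.

If $d\le\min Q$, the probability in the lemma is one. If $d>s$, the claimed bound is negative. Otherwise let $f=\sup\{F(q):q\in Q,\ q<d\}$. By (5), $F(s)-f\ge a-bd/s$. Every $v\in(f,F(s)]$ has $t(v)\in[d,s]$. The interval $(f,F(s)]$ lies in $(0,k]$, so it contains one of the sampled values with probability $\min\{1,F(s)-f\}$. As $a\le1$, this is at least $a-bd/s$. $\square$

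**Proof of Lemma 3.** Offering each good worker her cost, and each spammer zero, hires exactly the good workers within budget $B$. This gives the bound on $\mathrm{OPP}(B)$.

Let $p$ be a $k$-tier pricing with budget $\gamma B$, and put $\pi=\sqrt{\gamma BH/\rho}$.

Suppose that the spammers of some link are willing at a price of at most $\pi$. Their total cost exceeds $\gamma B$, so one of them is discarded. Less than $\pi$ then remains for the good workers, who contribute at most $\rho\pi=\sqrt{\gamma BH\rho}$. Each hired spammer contributes at most her payment, so the spammers contribute at most $\gamma B$.

Suppose instead that no spammer is willing at a price of at most $\pi$. If a hammer of link $(q',q)$ is hired at such a price, then $p(q')\le p(q)\le\pi$. The spammers of that link are therefore unwilling, and $p$ rises on it. By (1), the workers paid at most $\pi$ contribute at most $uN$. At most $\gamma B/\pi$ workers are paid more, and they contribute at most $H\gamma B/\pi=\sqrt{\gamma BH\rho}$. $\square$

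### A.3 Proof of Propositions

**Proof of Proposition 1.** By (3), $\Lambda(Q)=\sup_m m(1-H^{-1/m})=\ln H$. For $k=0$, all points of $K$ satisfy $u+Hy\ge1$, and $K$ contains the segment from $(0,1/H)$ to $(1,0)$. Hence $\Delta_0=\gamma/(\gamma+H)$.

Let $k\ge1$ and $x=k/\ln H$. Theorem 2 covers $x\ge1$, so assume $x<1$. Define
$$G(u)=\begin{cases}e^{-u/x}&\text{if }u\le1-x,\\(1-u)\,e^{1-1/x}/x&\text{if }u\ge1-x.\end{cases}$$
The second piece is the tangent to $e^{-u/x}$ at $1-x$. So $G$ is convex and decreasing, $G(u)\le e^{-u/x}$, and $G(1)=0$. Solving on each piece shows that $D$ is the unique solution of $D=\gamma G(D)$.

By (3), every chain has $r\ge e^{-(k/m)/x}$. Thus $y\ge G(u)$ on $K$, which gives $\Delta_k\ge D$.

Conversely, $(D,G(D))$ is a convex combination of $(1,0)$ and $(v,e^{-v/x})$, where $v=\min\{D,1-x\}$. The geometric chain of length $m=\lfloor k/v\rfloor\ge\lfloor k/D\rfloor$ has $r\le e^{-v/x}$ and $k/m\le(1+1/m)v$. Using it in the same combination gives $\Delta_k\le(1+1/m)D$. $\square$

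**Proof of Proposition 2.** Each link $(q',q)$ satisfies $1-q'/q\le\sum_{i=q'+1}^q1/i$. Summing over the links gives the upper bound, and the chain $0,1,\dots,M$ attains it. $\square$

**Proof of Proposition 3.** For the guarantee, assume $\mathrm{OPT}>0$ and put $\lambda=\mathrm{OPT}/(n\ln n)$. Construct $p_T$ as in the proof of Theorem 1(i), with $k-2$ tiers and the scale $[\lambda,\mathrm{OPT}]$. By Proposition 1, the corresponding $\Delta$ is at least $D(x,\gamma)-o(1)$.

Change $p_T$ to $0$ below $\lambda$ and to $\bar c$ from $\mathrm{OPT}$ upward. The result has at most $k$ tiers. It satisfies $\theta p_T(s)\le s$ for all $s\ge0$, since $\theta\bar c\le\mathrm{OPT}$. Inequality (2) holds for all $s\ge\lambda$, and fails by at most $\lambda$ for $s<\lambda$. So some $T$ has $V(p_T)\ge(\Delta-1/\ln n)\mathrm{OPT}$, and Lemma 1 completes the argument as before.

For the lower bound, choose $v>0$ and a convex combination $(u,y)$ of $(1,0)$ and $(v,e^{-v/x})$ with $\max\{u,\gamma y\}<\delta$. For $x<1$ one is given in the proof of Proposition 1, and for $x\ge1$ any sufficiently small $v$ allows one. Fix $\zeta$ with $\gamma(y+2\zeta)<\delta$.

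Build the hard market with these weights, $N=\lfloor n/\ln n\rfloor$, $H=n/\ln^4n$, and the geometric chain of length $\lfloor k/v\rfloor$ in $[1,H]$. The point of this chain tends to $(v,e^{-v/x})$, and the quotient of consecutive entries tends to $e^{v/x}>1$. Hence $\rho=O(1)$, and summing a geometric series shows that the market has $O(N)$ workers. Pad it to $n$ workers with profiles $(0,1)$ that arrive last.

All costs are at most $H+1=o(B)$, so the sequence is large. Since $\ell=O(\ln n)$, both error terms in Lemma 3 are $o(N)$, and the claim follows. $\square$
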